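# The Long Run of Risk Averse Learning: Which Actions Survive and When Learning Must Be Slow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotonically risk averse learning with finitely many actions, bounded payoffs and fully mixed initial behavior. The *top set* is the smallest nonempty set of actions each of which strictly second order stochastically dominates every action outside it. Under the non-shrinking condition of Oyarzun and Sarin (2013), slow learning converges to the top set with probability exponentially close to one, in every environment. No smaller set has this property for all such processes, and some converge to strictly dominated actions. When safest actions exist, we answer Oyarzun and Sarin's question of whether slow learning is necessary. If some riskier action pays with positive probability strictly inside the range of the safest actions, every such process fails with probability $\exp(-\Theta(1/\theta))$ at speed $\theta$. Otherwise some such process, chosen for the environment and the initial behavior, never fails. Dropping the non-shrinking condition and allowing memory, we characterize the statistically identifiable choice correspondences that a single monotonically risk averse process learns with probability one.

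## 1 Introduction

Stochastic dominance ranks only some pairs of lotteries. A decision maker with several actions will therefore often have none that all risk averse individuals would choose. We ask what learning predicts in such problems, and how slowly an agent must learn for the prediction to be reliable.

Our starting point is Oyarzun and Sarin (2013), henceforth OS.[^1] Their agent revises her choice probabilities after observing the payoff of the action she chose. Her rule is *monotonically risk averse* if, in every environment, the probability of the safest actions does not fall in expectation. An action is safest if it second order stochastically dominates all others. Their main long run result (OS, Proposition 3) concerns rules that have this property at every state and whose sensitivity to risk is bounded away from zero, the *non-shrinking condition*. We call such processes *regular*. OS show that slow versions of a regular process converge to the safest actions with high probability. The result is silent when no action is safest, and OS leave open whether slow learning is needed. We address both points.

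We begin with the short run. The *top set* is the smallest nonempty set of actions that strictly dominate all actions outside it. It always exists, and it equals the set of safest actions when there are any. Monotone risk aversion is defined with reference to safest actions only, yet it forces the probability of the top set to increase weakly in expectation (Proposition 1).

We then turn to the long run, taking initial behavior to be fully mixed. In every environment, slow versions of a regular process converge to the top set with probability exponentially close to one (Proposition 2). This conclusion cannot be sharpened. Unless several actions tie for safest, each action in the top set is the limit, with probability tending to one, of the slow versions of some regular process constructed for that environment (Proposition 3). The process remembers nothing but its choice probabilities, and the selected action may be strictly dominated.

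Our next result concerns speed (Proposition 4 and Corollary 2). Suppose that safest actions exist. If a riskier action sometimes pays strictly inside their range, every regular process locks in to that action with positive probability. This probability can be made small only by weakening the rule's sensitivity to risk, and it is $\exp(-\Theta(1/\theta))$ at speed $\theta$. If there is no such riskier action, a suitable regular process converges to the safest actions with probability one.

Finally, we drop the non-shrinking condition and allow memory. Consider a choice correspondence that can be identified from large samples. A single monotonically risk averse process learns it with probability one if and only if it always contains the safest actions and meets the top set (Proposition 5). This covers the choices of every continuous preference functional that respects dominance. All results except those on the necessity of slow learning extend to first order and increasing concave dominance (Proposition 6).

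The closest later work that we know is Oyarzun and Ruf (2014). They take as given a probability $P$ whose expected increment is at least a multiple of $P(1-P)$. They prove convergence with high probability for small steps and with probability one for suitably shrinking steps, which generalizes the convergence theorem of OS. Our Proposition 1 establishes their hypothesis for the top set. The passage from there to Proposition 2 uses the known exponential technique of Norman (1968), Lakshmivarahan and Thathachar (1976) and OS, and we claim no novelty for that step.

Lock-in is known for automata with binary outcomes; see Narendra and Thathachar (1989), Lamberton, Pagès and Tarrès (2004), and Section 2.2 of Oyarzun and Ruf (2014). OS report that they could not extend the upper bounds of Narendra and Thathachar to their model. Proposition 4 provides such a bound for all regular processes. One step in its proof is a change of measure in the spirit of Lai and Robbins (1985).

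The top set is the analogue of the set introduced by Smith (1973) in voting theory. Our short run argument uses the lattice property of stochastic orders on the line (Kertz and Rösler, 2000). Laslier and Laslier (2017) study urn learning from an exogenous tournament. Hofbauer and Sandholm (2011) and Mertikopoulos and Viossat (2022) show that dominated strategies can survive deterministic game dynamics, the latter through revision rates that depend on how rare a strategy is. Our construction also uses such rates, but in a stationary decision problem, and the dominated action ends up with all the probability. Bandit algorithms for general risk functionals are studied by Cassel, Mannor and Zeevi (2018) and Chang and Tan (2021). The point of Proposition 5 is that monotone risk aversion holds at every step.

[^1]: Numbered results of OS refer to the version of May 21, 2012.

## 2 Framework

There is a set $A$ of $n\ge2$ actions. Action $a$ yields a monetary payoff with distribution $F_a$ on $X=[x_{\min},x_{\max}]$, where $x_{\min}<x_{\max}$. The *environment* $F=(F_a)_{a\in A}$ is fixed over time and unknown to the agent.

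A *learning process* consists of a Borel set $S$ of states in a Euclidean space and Borel maps $\alpha:S\to\Delta(A)$ and $\pi:S\times A\times X\to S$. In period $t=0,1,\dots$ the agent draws $a_t$ from $\alpha(s_t)$, receives a fresh draw $x_t$ from $F_{a_t}$, and moves to $s_{t+1}=\pi(s_t,a_t,x_t)$. Behavior is *fully mixed* if every action has positive probability.

The *learning rule* is $L=\alpha\circ\pi$. Thus $L_a(s,b,x)$ is the next probability of $a$ after $b$ has paid $x$. Define the *flow* from $b$ to $a$ and the expected change in the probability of $a$ by

$$w_{ba}(s,x)=\alpha_b(s)L_a(s,b,x),\qquad f_a(s)=\sum_{b\in A}\int w_{ba}(s,x)\,dF_b(x)-\alpha_a(s).$$

For $B\subseteq A$, we write $\alpha_B$ and $f_B$ for the sums over $B$. We often omit the arguments.

Write $G\succeq H$ if $\int u\,dG\ge\int u\,dH$ for all concave $u:X\to\mathbb R$, and $G\succ H$ if also $G\neq H$. The set of safest actions is $A^*=\{a:F_a\succeq F_b\text{ for all }b\}$. A rule is *monotonically risk averse* at $s$ if $f_{A^*}(s)\ge0$ in all environments. OS (Proposition 1 and Lemma 2) prove that this holds if and only if $w_{ba}(s,\cdot)$ is convex for all $a\ne b$ and

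$$\sum_{b\in A}w_{ba}(s,x)=\alpha_a(s)\quad\text{for all }a\in A,\ x\in X.\tag{1}$$

Condition (1) is called *impartiality*. It holds whenever flows are symmetric, that is, $w_{ba}=w_{ab}$. A property holds *globally* if it holds at every state.

**Definition 1** *A process is* regular *if it is globally monotonically risk averse and satisfies the non-shrinking condition (NSC): for all $G\succ H$ there is $\delta(G,H)\in(0,1]$ such that*

$$\int w_{ba}(s,x)\,d(H-G)(x)\ \ge\ \delta(G,H)\,\alpha_a(s)\alpha_b(s)\quad\text{for all }s\in S,\ a\neq b.\tag{2}$$

For monotonically risk averse rules, (2) restates Definition 6 of OS. Regularity is therefore exactly the hypothesis of their convergence theorem.

**Definition 2** *A nonempty set $B\subseteq A$ is* dominant *if $F_a\succ F_c$ for all $a\in B$ and $c\notin B$. The* top set *$T$ is the smallest dominant set.*

The set $A$ is dominant. Dominant sets are nested, because $a\in B\setminus B'$ and $a'\in B'\setminus B$ would give $F_a\succ F_{a'}\succ F_a$. Hence $T$ is well defined. If $A^*\ne\emptyset$, then $A^*$ is dominant and its members share one distribution, so $T=A^*$.

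## 3 The Short Run

We first collect the known properties of the order that we need.

**Lemma 1** *(i) There are concave functions $u_1,u_2,\dots:X\to[0,1]$ such that $G\succeq H$ if and only if $\int u_i\,d(G-H)\ge0$ for all $i$. The order is antisymmetric. The function $v=\sum_i2^{-i-1}u_i$ satisfies $\int v\,d(G-H)>0$ whenever $G\succ H$.*

*(ii) If two nonempty finite families satisfy $G_i\succeq H_j$ for all $i,j$, then some distribution $K$ on $X$ satisfies $G_i\succeq K\succeq H_j$ for all $i,j$.*

**Proof.** Let $I_G(y)=\int(y-x)^+dG(x)$. This function is continuous and its right derivative is $G$. Moreover, $G\succeq H$ if and only if the means are equal and $I_G\le I_H$ (Rothschild and Stiglitz, 1970).

For (i), take $x$, $-x$ and $\min\{x,y\}$ for rational $y$, each mapped into $[0,1]$ by an increasing affine transformation. If all these integrals agree, then $I_G=I_H$ and so $G=H$. The remaining claims follow.

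For (ii), all the distributions have the same mean $\mu$. The function $I=\max_iI_{G_i}$ is convex, vanishes for $y\le x_{\min}$, and equals $y-\mu$ for $y\ge x_{\max}$. Its right derivative is thus a distribution $K$ on $X$ with mean $\mu$, and $I_{G_i}\le I_K=I\le I_{H_j}$. ■

**Proposition 1** *Let $B$ be a dominant set. If $L$ is monotonically risk averse at $s$, then $f_B(s)\ge0$. If the process is regular, there is $\delta\in(0,1]$ such that $f_B(s)\ge\delta\,\alpha_B(s)(1-\alpha_B(s))$ for all $s$.*

**Proof.** Assume $B\ne A$, since otherwise there is nothing to prove. By (1), $\sum_bw_{ba}=\alpha_a=\sum_bw_{ab}$. Summing over $a\in B$ and cancelling the flows within $B$ gives, for every $x$,

$$\sum_{a\in B}\sum_{c\notin B}w_{ca}(s,x)=\sum_{a\in B}\sum_{c\notin B}w_{ac}(s,x).\tag{3}$$

By definition, $f_B=\sum_{a\in B}\sum_{c\notin B}\left[\int w_{ca}\,dF_c-\int w_{ac}\,dF_a\right]$. Integrating (3) against any distribution $K$ therefore yields

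$$f_B=\sum_{a\in B}\sum_{c\notin B}\left[\int w_{ca}\,d(F_c-K)+\int w_{ac}\,d(K-F_a)\right].\tag{4}$$

Use Lemma 1 to choose $K$ with $F_a\succeq K\succeq F_c$ for all $a\in B$ and $c\notin B$. The flows are convex, so every integral in (4) is nonnegative.

Since $F_a\ne F_c$ for all such pairs, either $K\succ F_c$ for every $c\notin B$, or $F_a\succ K$ for every $a\in B$. Apply (2) to the first integrals in the former case and to the second integrals in the latter. Summing gives the bound, with $\delta$ the least of the finitely many constants used. ■

Identities (3) and (4) hold for every impartial rule and every set $B$. Taking $B=\{a\}$ and $K=F_a$ recovers a formula of OS,

$$f_a=\sum_{b\ne a}\int w_{ba}\,d(F_b-F_a).\tag{5}$$

In particular, monotone risk aversion gives $f_a\ge0$ for each $a\in A^*$.

## 4 Examples

The first example illustrates the top set. The other two introduce the rules used in Section 5.

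**Example 1** *[No safest action] Actions $a$, $b$ and $d$ pay $\pm2$, $\pm1$ and $\pm3$, respectively, with equal probabilities. Action $c$ pays $0$ with probability $3/4$, and each of $\pm3$ with probability $1/8$.*

Here $F_b\succ F_a\succ F_d$ and $F_c\succ F_d$. The convex functions $|x|$ and $(|x|-2)^+$ show that $c$ is comparable with neither $a$ nor $b$. Thus $A^*=\emptyset$ and $T=\{a,b,c\}$. The top set contains the strictly dominated action $a$.

**Example 2** *[Forest rules] A* design *consists of:*

- *a nonempty root set $C\subseteq A$;*
- *a parent map $m:A\setminus C\to A$ whose iterates lead every action into $C$;*
- *for each $k\notin C$, a function $h_k=\kappa_k(1-u_{i_k})$ with weight $0<\kappa_k\le1/(4n)$.*

*Put $h_{ab}=h_k$ if $\{a,b\}=\{k,m(k)\}$, and $h_{ab}=0$ for all other pairs. Given $\eta\in[0,1/4]$ and fully mixed $p\in\Delta(A)$, let*

$$Q_a(p,b,x)=\eta\,p_a(1-v(x))+\min\{1,p_a/p_b\}\,h_{ab}(x)\qquad(a\neq b),$$

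*and let $Q_b(p,b,x)$ be the remaining probability.*

The ratio in the second term is that of Metropolis et al. (1953). The displayed probabilities sum to at most $1/2$, so $Q$ is well defined. The flows

$$\eta p_ap_b(1-v)+\min\{p_a,p_b\}h_{ab}$$

are symmetric and convex, so $Q$ is monotonically risk averse. If $\eta>0$, then $Q(p,b,x)$ is fully mixed and (2) holds with $\delta(G,H)=\eta\int v\,d(G-H)$. In that case $Q$ defines a regular process whose state is $p$. In every environment,

$$\sum_{b\ne a}p_b\int Q_a(p,b,x)\,dF_b(x)\le p_a/2.\tag{6}$$

Let $\lambda_k=\int h_k\,d(F_k-F_{m(k)})$ for $k\notin C$, and $\lambda_a=0$ for $a\in C$. Write $v_a=\int v\,dF_a$ and $\bar v=\sum_ap_av_a$. Let $\operatorname{ch}(a)=m^{-1}(a)$ be the set of children of $a$. By (5),

$$f_a=\eta p_a(v_a-\bar v)-\lambda_a\min\{p_a,p_{m(a)}\}+\sum_{j\in\operatorname{ch}(a)}\lambda_j\min\{p_j,p_a\},\tag{7}$$

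where the middle term is absent for $a\in C$.

Call the design *ordered* in $F$ if $\lambda_k>\lambda_{m(k)}$ for all $k\notin C$. Then $0\le\lambda_a\le1/4$ for all $a$. Put $\rho_k=p_k/p_{m(k)}$. For an ordered design, (7) gives

$$\frac{f_k}{p_k}\le\eta(v_k-\bar v)-\lambda_k\min\{1,\rho_k^{-1}\}+\sum_{j\in\operatorname{ch}(k)}\rho_j$$

and

$$\frac{f_{m(k)}}{p_{m(k)}}\ge\eta(v_{m(k)}-\bar v)-\lambda_{m(k)}+\lambda_k\min\{1,\rho_k\}.$$

One of the two minima equals one. Hence

$$\frac{f_k}{p_k}-\frac{f_{m(k)}}{p_{m(k)}}\ \le\ \eta-(\lambda_k-\lambda_{m(k)})+\sum_{j\in\operatorname{ch}(k)}\rho_j.\tag{8}$$

**Example 3** *[A threshold rule] Fix a nonempty proper subset $B$ of $A$, points $\ell\le r$ in $X$, and $\xi\in(0,1/4]$. The state is $p\in\Delta(A)$. Let*

$$u(x)=\frac{(x-\ell)(r-x)}{(x_{\max}-x_{\min})^2},\qquad g(p,x)=\begin{cases}\xi u(x)/2&\text{if }\xi\le p_B\le1-\xi,\\ \xi(1+u(x))/2&\text{otherwise.}\end{cases}$$

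*For $a\ne b$, set $L_a(p,b,x)=e_{ab}\,p_a(1-g(p,x))$. Here $e_{ab}=1/2$ if $a$ and $b$ are both in $B$ or both outside it, and $e_{ab}=1$ otherwise. Action $b$ receives the remaining probability.*

Since $|u|\le1$, we have $-\xi/2\le g\le\xi$. If $g\ge0$, the off-diagonal probabilities sum to at most one. If $g<0$, both $B$ and its complement have probability at least $\xi$, so the sum is at most $(1-\xi/2)(1+\xi/2)\le1$. The rule is therefore well defined.

Its flows are symmetric and convex. If $G\succ H$, then $\int x^2\,d(H-G)=2\int(I_H-I_G)\,dy>0$. Thus (2) holds with $\delta(G,H)=\frac\xi4\int u\,d(G-H)$, and the process is regular. It modifies the rule of Cross (1973) so that payoffs outside $[\ell,r]$ act as penalties in the middle of the simplex.

## 5 The Long Run

Subsection 5.1 fixes notation. Subsection 5.2 identifies the actions that can survive slow learning, and Subsection 5.3 asks whether learning must be slow. Subsection 5.4 treats convergence with probability one, and Subsection 5.5 treats other orders.

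### 5.1 Preliminaries

As in OS, a *slow version* with speed $\theta\in(0,1]$ is a process with the same states and choice rule, and with learning rule

$$L^\theta_a(s,b,x)=(1-\theta)\alpha_a(s)+\theta L_a(s,b,x).$$

The original process has speed one. Slowing down multiplies $f$ and the constants in (2) by $\theta$. We write $\Pr^\theta$ for probabilities under a slow version, $E_t$ for expectation given the history before the choice in period $t$, and

$$\Gamma^\theta=\Pr{}^\theta\{\alpha_T(s_t)\to1\}.$$

We use Lévy's extension of the Borel–Cantelli lemma: almost surely, actions in $B$ are chosen infinitely often if and only if $\sum_t\alpha_B(s_t)=\infty$.

### 5.2 Convergence to the top set

**Proposition 2** *Consider a regular process and any environment, and let $\delta$ be the constant of Proposition 1 for $B=T$. For every slow version, $\alpha_T(s_t)$ converges almost surely to $0$ or $1$, and*

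$$\Gamma^\theta\ge1-e^{-\delta\alpha_T(s_0)/\theta}.$$

**Proof.** Put $P_t=\alpha_T(s_t)$ and $Y_t=\sum_{a\in T}L_a(s_t,a_t,x_t)\in[0,1]$. Then

$$P_{t+1}=P_t+\theta(Y_t-P_t),\qquad E_tY_t\ge P_t+\delta P_t(1-P_t).$$

Thus $P_t$ is a bounded submartingale and $\sum_tE[P_t(1-P_t)]<\infty$. Its limit therefore lies in $\{0,1\}$.

The function $z+\delta z(1-z)-(1-e^{-\delta z})/(1-e^{-\delta})$ vanishes at $0$ and $1$. It is concave on $[0,1]$, because $1-e^{-\delta}\ge\delta/2$, so it is nonnegative there. By convexity of the exponential,

$$E_te^{-\delta Y_t}\le1-(1-e^{-\delta})E_tY_t\le e^{-\delta P_t}.$$

Hence $e^{-\delta P_t/\theta}$ is a bounded supermartingale. Its limit equals one when $P_t\to0$, which gives the bound. ■

When $A^*\ne\emptyset$, Proposition 2 yields the theorem of OS. In Example 1, where their theorem does not apply, it says that $d$ is abandoned. One might expect the dominated action $a$ to be abandoned too. The main result of this subsection shows that it need not be.

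**Proposition 3** *Fix an environment with $|A^*|\le1$ and an action $a\in T$. There is a regular process, whose state is its fully mixed vector of choice probabilities, such that from every initial state*

$$\lim_{\theta\to0}\Pr{}^\theta\{\alpha_a(s_t)\to1\}=1.$$

In Example 1, the process makes $b$ lose probability to $c$, and $c$ lose probability to $a$. The difficulty is that $b$ must disappear before $c$ does, since the NSC makes $b$ gain in expectation against $a$ alone. We arrange this by giving the actions widely separated rates of decay. The proof uses three lemmas.

**Lemma 2** *Suppose that $A^*\subseteq C\subseteq A$ and $C\cap T\ne\emptyset$. The actions can be numbered $1,\dots,n$, beginning with those in $C$, so that for every small enough $\eta>0$ some design with root set $C$ has $m(k)<k$ and $\lambda_k=4^k\eta$ for all $k\notin C$. There is also an ordered design with root set $C$ and rational weights.*

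**Proof.** Start with $W=C$. As long as some $k\notin W$ and $j\in W$ satisfy $F_k\not\succeq F_j$, give $k$ the next number, set $m(k)=j$, and add $k$ to $W$.

Suppose that this stops with $B=A\setminus W$ nonempty. Then $F_k\succeq F_j$ for all $k\in B$ and $j\in W$. Since $W$ meets $T$, no dominant set is contained in $B$. In particular $B$ is not dominant, so $F_k=F_j=H$ for some $k\in B$ and $j\in W$.

Every distribution in $B$ is then $\succeq H$, and every distribution in $W$ is $\preceq H$. The set $\{c:F_c\succ H\}$ is contained in $B$ and would be dominant if it were nonempty. It is therefore empty. But then $k\in A^*\subseteq W$, a contradiction. So the procedure reaches every action.

By Lemma 1, for each $k\notin C$ there is $i_k$ with $d_k=\int u_{i_k}\,d(F_{m(k)}-F_k)>0$. Take $\kappa_k=4^k\eta/d_k$, which is below $1/(4n)$ for small $\eta$. Then $\lambda_k=4^k\eta$. This design is ordered, and remains so when its weights are replaced by nearby rationals. ■

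The next lemma controls the noise in the logarithm of each probability. Its proof and that of Lemma 4 are in the Appendix.

**Lemma 3** *Let $p(0)$ be fully mixed and let*

$$p(t+1)=(1-\gamma_t)p(t)+\gamma_tQ^t(p(t),a_t,x_t).$$

*Here $a_t$ is drawn from $p(t)$, the $\gamma_t\in(0,1/2]$ are constants, and $Q^t$ is a forest rule determined by the history before period $t$. Let $f^t$ be the expected change (7) of $Q^t$ at $p(t)$, and put*

$$R_a(t)=\log\frac{p_a(t)}{p_a(0)}-\sum_{i<t}\gamma_i\frac{f^i_a}{p_a(i)}.$$

*If a stopping time $\sigma\le\infty$ and a constant $\beta$ satisfy $\sum_{t<\sigma}3\gamma_t^2/p_a(t)\le\beta$ almost surely, then $E\sup_{t\le\sigma}|R_a(t)|\le2\sqrt\beta+\beta$.*

**Lemma 4** *Take a design from Lemma 2 with $C=\{1\}$ and $\lambda_k=4^k\eta$, and the forest rule with the same $\eta$. Fix $\varepsilon,\zeta>0$. Uniformly over initial states with $\min_ap_a\ge\zeta$ and $\max_{k\ge2}\rho_k\le\varepsilon$,*

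$$\Pr{}^\theta\{p_1(t)\to1\}\ge1-4n^2\varepsilon-o(1)\quad\text{as }\theta\to0.$$

**Proof of Proposition 3.** If $A^*\ne\emptyset$, then $A^*=T=\{a\}$. So Lemma 2 applies with $C=\{a\}$ in every case. Use the rule of Lemma 4, with $a$ numbered $1$.

Fix $p(0)$ and $\tau>1$. For $\theta\le1/2$ let $t_0=\lfloor\tau/\theta\rfloor$. Up to time $t_0$, every probability is at least $\zeta=e^{-2\tau}\min_bp_b(0)$. Lemma 3 applies with $\beta=3\tau\theta/\zeta$. Hence, with probability tending to one as $\theta\to0$, we have $|R_b(t)|\le1$ for all $b$ and all $t\le t_0$.

We have $\lambda_k-\lambda_{m(k)}\ge2\eta$. On the event just described, (8) therefore gives

$$\log\rho_k(t)\le\log\rho_k(0)+2-\eta\theta t+\theta\sum_{i<t}\sum_{j\in\operatorname{ch}(k)}\rho_j(i)\qquad(t\le t_0).$$

Use $\theta\sum_{i\ge0}e^{-\eta\theta i}\le2/\eta$ and induct downward from $k=n$. We obtain $\rho_k(t)\le D_ke^{-\eta\theta t}$ for $t\le t_0$, where

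$$D_k=\rho_k(0)\exp\Big(2+\frac2\eta\sum_{j\in\operatorname{ch}(k)}D_j\Big).$$

These constants depend on neither $\theta$ nor $\tau$.

Given $\varepsilon>0$, choose $\tau$ so that $D_ke^{-\eta(\tau-1)}\le\varepsilon$ for all $k\ge2$. With probability tending to one, $p(t_0)$ satisfies the hypotheses of Lemma 4. By the Markov property,

$$\liminf_{\theta\to0}\Pr{}^\theta\{p_1(t)\to1\}\ge1-4n^2\varepsilon.$$

Since $\varepsilon$ is arbitrary, the result follows. ■

**Corollary 1** *Fix any environment and a set $D\subseteq A$. Slow versions of every regular process, from every fully mixed initial behavior, satisfy $\lim_{\theta\to0}\Pr^\theta\{\alpha_D(s_t)\to1\}=1$ if and only if $T\subseteq D$.*

**Proof.** Sufficiency is Proposition 2. If $|A^*|\le1$, necessity follows from Proposition 3. Otherwise $T=A^*$. Take any forest rule with $\eta>0$ and any $a\in A^*$. By (5), $\alpha_a(s_t)$ is a bounded submartingale. Its limit is thus positive with probability at least $\alpha_a(s_0)$ at every speed, so $a\in D$. ■

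### 5.3 The necessity of slow learning

For nonempty $B\subseteq A$, let $J_B$ be the interior of the smallest interval containing the supports of all $F_a$ with $a\in B$. Write $J_a$ for $J_{\{a\}}$. We say that action $b$ *overlaps* if $F_b$ gives positive probability to $\bigcap_{a\ne b}J_a$. For instance, every action overlaps when all the distributions have support $X$.

**Proposition 4** *Fix an environment.*

*(i) Suppose that $b$ overlaps. There are a number $M\ge1$ and finitely many strictly ranked pairs of distributions, depending only on $F$ and $b$, with the following property. Take any regular process with $q=\alpha_b(s_0)>0$, and let $\delta$ be the least of its constants in (2) at these pairs. Then every slow version, including the original process, satisfies*

$$\Pr{}^\theta\{\alpha_b(s_t)\to1\}\ \ge\ \frac q4\exp\left\{-\frac1\theta\left(1+\frac{32\log M}{q\,\delta^2}\right)\right\}.$$

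*(ii) Suppose that $T\ne A$ and $F_b(J_T)=0$ for every $b\notin T$. For each initial behavior that gives $T$ positive probability, some regular process with that initial behavior has $\Gamma^\theta=1$ for all $\theta\in(0,1]$.*

**Proof.** *Part (i).* We first construct an environment in which $b$ is safest and whose payoffs can also occur under $F$.

Choose $x'<x''$ with $[x',x'']\subset\bigcap_{a\ne b}J_a$ and $F_b([x',x''])>0$. Let $H_b$ be $F_b$ conditioned on $[x',x'']$. For $a\ne b$, both $\{x<x'\}$ and $\{x>x''\}$ have positive $F_a$-probability. Let $H_a$ be the mixture of the two conditional distributions that has the same mean as $H_b$.

A concave function lies above its chord through $x'$ and $x''$ on $[x',x'']$, and below the extension of that chord elsewhere. Hence $H_b\succ H_a$. The densities $dH_a/dF_a$, for $a\in A$, are bounded by some $M\ge1$.

Let $G$ be the distribution on $\{x_{\min},x_{\max}\}$ with the same mean as $F_b$. Since $F_b$ gives positive probability to the interior of $X$, we have $F_b\succ G$. The pairs in the statement are $(F_b,G)$ and $(H_b,H_a)$ for $a\ne b$.

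*Step 1: reaching a neighborhood of $b$.* Put $q_t=\alpha_b(s_t)$, $\varepsilon=\delta/16$ and $N=\lceil32/(\theta\delta^2q)\rceil$. In the environment $H=(H_a)_{a\in A}$, (2) and (5) give

$$E_tq_{t+1}\ge q_t+\theta\delta q_t(1-q_t).$$

Summing, we find a period $t<N$ with $E^H[q_t(1-q_t)]\le1/(\theta\delta N)$. Since $z\le\mathbf 1\{z\ge1-\varepsilon\}+z(1-z)/\varepsilon$ on $[0,1]$,

$$q\le E^Hq_t\le\Pr{}^H\{q_t\ge1-\varepsilon\}+q/2.$$

The law of the first $t$ actions and payoffs under $H$ has density at most $M^t$ with respect to their law under $F$. Also $t<32/(\theta\delta^2q)$. So in the true environment,

$$\Pr{}^\theta\{q_t\ge1-\varepsilon\}\ge\frac q2\,M^{-32/(\theta\delta^2q)}.\tag{9}$$

*Step 2: staying there.* Consider a state with $y=1-\alpha_b\le\delta/4$. Apply (3) with $B=\{b\}$, then (2) for $F_b\succ G$, and then $w_{ab}\le\alpha_a$:

$$(1-y)\int\big(1-L_b(s,b,x)\big)\,dF_b=\sum_{a\ne b}\int w_{ab}\,dF_b\le\sum_{a\ne b}(\alpha_a-\delta\alpha_a\alpha_b)=y-\delta y(1-y).$$

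Since $1/(1-y)\le1+\delta/2$, the integral on the left is at most $(1-\delta/2)y$. At speed $\theta$, the expected next value of $y$, given that $b$ is chosen, is therefore at most $(1-\theta\delta/2)y$.

Start from $y_0\le\varepsilon$. Let $\widetilde{\Pr}$ be the law under which $b$ is imposed in every period, with payoffs drawn from $F_b$. Let $\sigma$ be the first time at which $y_t>\delta/4$. The stopped sequence $y_{t\wedge\sigma}$ is a nonnegative supermartingale under this law, and the contraction above gives

$$\widetilde{\Pr}\{\sigma<\infty\}\le\frac14,\qquad\widetilde E\sum_{t<\sigma}y_t\le\frac{2\varepsilon}{\theta\delta}=\frac1{8\theta}.$$

By Markov's inequality, with $\widetilde{\Pr}$-probability at least $1/2$ we have both $\sigma=\infty$ and $\sum_ty_t\le1/(2\theta)$. On this event, $\prod_t(1-y_t)\ge e^{-1/\theta}$.

The probability that the actual process chooses $b$ in every period equals $\widetilde E\prod_t(1-y_t)$. It is thus at least $e^{-1/\theta}/2$. Combine this with (9) and the Markov property. With at least the stated probability, $b$ is chosen in all but finitely many periods. Lévy's lemma then gives $\alpha_b(s_t)\to1$.

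*Part (ii).* Use Example 3 with $B=T$, with $[\ell,r]$ the smallest interval containing the supports in $T$, and with $\xi=\min\{1/4,p_T(0)\}$. Almost surely, $u(x_t)\ge0$ when $a_t\in T$ and $u(x_t)\le0$ when $a_t\notin T$.

We claim that $p_T\ge\xi$ in every period. Suppose that this holds now. Choosing an action in $T$ multiplies $1-p_T$ by $1-\theta g\le1$, so $p_T$ does not fall. Choosing an action outside $T$ multiplies $p_T$ by $1-\theta g$, and there are two cases.

- If $p_T\le1-\xi$, then $g\le0$, so again $p_T$ does not fall.
- If $p_T>1-\xi$, its next value is at least $(1-\xi)^2\ge\xi$.

This proves the claim. By Proposition 2, the limit of $p_T$ is $0$ or $1$, so it is $1$. ■

In the environments covered by the theorem of OS, the two parts exhaust the possibilities.

**Corollary 2** *Suppose that $\emptyset\ne A^*\ne A$.*

*(i) Suppose that $F_b(J_{A^*})>0$ for some $b\notin A^*$. For every regular process and fully mixed initial behavior, there are $0<c_1\le c_2<\infty$ such that all slow versions satisfy*

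$$e^{-c_2/\theta}\le1-\Gamma^\theta\le e^{-c_1/\theta}\qquad\text{for all }\theta\in(0,1].$$

*(ii) Otherwise, for every fully mixed initial behavior, some regular process converges to $A^*$ with probability one at speed one.*

**Proof.** If $F_a\succeq F_c$, then $J_a\subseteq J_c$. To see this, integrate the convex function that measures distance from the convex hull of the support of $F_c$. Hence $\bigcap_{a\ne b}J_a=J_{A^*}$ for every $b\notin A^*$. Now apply Propositions 2 and 4. ■

For example, let the safest action pay $\pm1$ with equal probabilities. Slow learning is unnecessary if the alternative pays $\pm2$ with equal probabilities. It is necessary if the alternative pays $-2$, $0$ and $2$ with probabilities $1/4$, $1/2$ and $1/4$.

### 5.4 Convergence with probability one

The process in Proposition 3 is built for one environment. We now ask what a single process can learn across environments when the NSC is dropped.

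A *choice correspondence* assigns a nonempty set $C(F)\subseteq A$ to each environment in some class $\mathcal E$. It is *identifiable* if there are Borel estimators $\widehat C_N$, based on $N$ independent payoffs from each action, such that for every $F\in\mathcal E$, almost surely $\widehat C_N=C(F)$ for all large $N$. This is the notion of eventual correctness used by Dembo and Peres (1994).

**Proposition 5** *Fix an identifiable choice correspondence and a fully mixed initial behavior. Some globally monotonically risk averse process with that initial behavior satisfies $\alpha_{C(F)}(s_t)\to1$ almost surely in every $F\in\mathcal E$ if and only if*

$$A^*(F)\subseteq C(F)\quad\text{and}\quad C(F)\cap T(F)\ne\emptyset\qquad\text{for all }F\in\mathcal E.$$

**Proof.** *Necessity.* By Proposition 1 and (5), $\alpha_T(s_t)$ and each $\alpha_a(s_t)$ with $a\in A^*$ are bounded submartingales with positive initial values. None of them can tend to zero almost surely.

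*Sufficiency.* List the countably many designs with rational weights. Given $N\ge1$ payoffs from each action, compute $\widehat\lambda_k$ for each design from the empirical distributions. Select the first design that has root set $\widehat C_N$ and satisfies

$$\widehat\lambda_k-\widehat\lambda_{m(k)}>N^{-1/3}\quad\text{for all }k\text{ outside the root set}.$$

If there is none, or if $N=0$, select the design with root set $A$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the empirical differences of each design are eventually within $N^{-1/3}$ of the true ones. Thus each ordered design eventually passes the test, and each other design eventually fails it. By Lemma 2, some ordered design in the list has root set $C(F)$. Only finitely many designs precede the first such design, so it is selected for all large $N$.

Let the state record the history of play.[^2] In period $t$, let $N_t$ be the least number of times that any action has been chosen. Select a design from the first $N_t$ payoffs of each action, and let $Q^t$ be its forest rule with $\eta=0$. Update as in Lemma 3, with $\gamma_t=1/(2t+2)$. At every state this is a slowed forest rule, so the process is globally monotonically risk averse. We may generate the payoffs of each action from its own independent sequence, so the preceding paragraph applies to these samples.

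Since $(1-1/(2j))^2\ge(j-1)/j$,

$$p_a(t)\ge p_a(0)\prod_{j=1}^t\Big(1-\frac1{2j}\Big)\ge\frac{p_a(0)}{2\sqrt{t+1}}.$$

By Lévy's lemma, $N_t\to\infty$. The design is therefore eventually constant and ordered, with root set $C(F)$. Moreover, $\sum_t\gamma_t^2/p_a(t)$ is bounded by a constant. By Lemma 3, every $R_a$ is almost surely bounded.

Fix a path with these properties. Let $k\notin C(F)$, and suppose that $\rho_j(t)\to0$ for all children $j$ of $k$ in the eventual design. The right side of (8) is then eventually below a negative constant. Since $\sum_t\gamma_t=\infty$ and $R_k-R_{m(k)}$ is bounded, $\log\rho_k(t)\to-\infty$. Induction from the leaves gives $p_k(t)\le\rho_k(t)\to0$ for every $k\notin C(F)$. ■

[^2]: Finite histories form a standard Borel space, so they can be coded as a Borel subset of the line.

**Corollary 3** *Let $V$ be a real function on the distributions on $X$ that is continuous under weak convergence and satisfies $V(G)\ge V(H)$ whenever $G\succeq H$. From any fully mixed initial behavior, a single globally monotonically risk averse process converges almost surely to $C(F)=\arg\max_aV(F_a)$ in every environment.*

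**Proof.** Monotonicity gives $A^*\subseteq C(F)$. If a maximizer lies outside $T$, then every member of $T$ is a maximizer. So $C(F)$ meets $T$.

It remains to check identifiability. The distributions on $X$ form a compact set in the Lévy metric, which is bounded by the uniform distance between distribution functions. Hence

$$\omega_N=\sup\Big\{|V(G)-V(H)|:\sup_x|G(x)-H(x)|\le N^{-1/3}\Big\}\to0.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the empirical distributions almost surely satisfy $|V(\widehat F_a)-V(F_a)|\le\omega_N$ for all large $N$. The estimator

$$\widehat C_N=\{a:V(\widehat F_a)\ge\max_bV(\widehat F_b)-2\omega_N\}$$

therefore eventually equals $C(F)$. ■

OS (Proposition 5) obtain expected utility maximization with high probability. Corollary 3 gives probability one, and also covers criteria such as the mean of the worst tenth of payoffs.

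### 5.5 Other dominance orders

Second order dominance, as defined here, compares only distributions with equal means. To remove this restriction, let $\mathcal U$ be either the increasing functions or the increasing concave functions on $X$. Define $\succeq$ by integrals of functions in $\mathcal U$, and read $A^*$, $T$ and the NSC accordingly.

Replace monotone risk aversion by the requirement that (1) hold and $-w_{ba}(s,\cdot)\in\mathcal U$ for $a\ne b$. By Propositions 1 and 2 of OS, this means first order monotonicity in the first case. In the second it means first order monotonicity together with monotone risk aversion.

**Proposition 6** *Propositions 1, 2, 3 and 5 and Corollaries 1 and 3 hold for both choices of $\mathcal U$.*

**Proof.** Their proofs use concavity only through Lemma 1 and the fact that the test functions form a convex cone containing the constants. It suffices to verify Lemma 1 with $u_i\in\mathcal U$.

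For increasing functions, $G\succeq H$ means $G\le H$ pointwise. Take the functions $\mathbf 1\{x>y\}$ for rational $y$, and $K=\max_iG_i$.

For increasing concave functions, $G\succeq H$ means $I_G\le I_H$. Take the rescaled functions $\min\{x,y\}$ for rational $y$. The function $\max_iI_{G_i}$ is convex and vanishes for $y\le x_{\min}$. For $y\ge x_{\max}$ it equals $y$ minus the least mean of the $G_i$. Its right derivative is the required $K$. ■

For example, suppose that one action pays $1$ for sure, another pays $2$ for sure, and a third pays $0$ or $3$ with equal probabilities. Under first order dominance, $T=A$ and $A^*=\emptyset$. There is thus a first order monotone process satisfying the NSC whose slow versions converge, with probability tending to one, to the sure payoff of $1$.

## 6 Discussion

Corollary 1 gives the full prediction that regularity makes about which actions survive slow learning. Dominated actions can survive because a rule may respond to payoffs through a different concave function for each pair of actions. The resulting comparisons respect dominance but need not be transitive. Ruling out dominated choices requires a further assumption, such as the common utility function in Lemma 6 of OS.

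The necessity of slow learning has a specific meaning here. If an action outside the top set overlaps, and its initial probability is held fixed, failure probabilities can tend to zero only if the sensitivity constant in Proposition 4 tends to zero. That constant is an infimum over states, so the result does not require small steps at every state. It also relies on the NSC, which the processes of Proposition 5 and the shrinking step processes of Oyarzun and Ruf (2014) do not satisfy.

The dichotomy in Corollary 2 is complete when safest actions exist. Without them, both parts of Proposition 4 remain valid, but some environments satisfy the hypothesis of neither. We have not determined when convergence with probability one is compatible with the NSC in those environments.

## 7 Appendix

**Proof of Lemma 3.** Write $p_a=p_a(t)$ and $Q_a=Q^t_a(p(t),a_t,x_t)$. Put

$$y_t=\frac{p_a(t+1)}{p_a}-1=\gamma_t\Big(\frac{Q_a}{p_a}-1\Big)\ge-\frac12.$$

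Then $E_ty_t=\gamma_tf_a^t/p_a$. By (6), $E_tQ_a^2\le E_tQ_a\le3p_a/2$. Hence

$$E_ty_t^2\le\gamma_t^2\Big(\frac3{2p_a}+1\Big)\le\frac{3\gamma_t^2}{p_a},$$

and so $E\sum_{t<\sigma}y_t^2\le\beta$. Now

$$R_a(t)=\sum_{i<t}(y_i-E_iy_i)+\sum_{i<t}\big(\log(1+y_i)-y_i\big).$$

Stopped at $\sigma$, the first sum is a martingale with second moment at most $\beta$. By Doob's inequality, its expected maximal absolute value is at most $2\sqrt\beta$. Since $|\log(1+y)-y|\le y^2$ for $y\ge-1/2$, the second sum contributes at most $\beta$. ■

**Proof of Lemma 4.** Let $\theta\le1/2$ and $z=p(0)$. Put $\lambda_k^\pm=\lambda_k\pm\eta$. For $k\ge2$ we have $3\lambda_{m(k)}^+\le\lambda_k^-\le1/4$. By (7), $f_a\ge-\lambda_a^+p_a$ at every state. For $k\ge2$ define

$$t_k=\frac{2\log(1/\theta)}{\theta\lambda_k^-},\qquad U_k(t)=\tfrac12z_{m(k)}e^{-\theta\lambda_k^-t}.$$

Let $\sigma$ be the first time $t$ at which, for some $k\ge2$, one of the following holds:

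- (a) $t\le t_k$ and $p_{m(k)}(t)<\frac12z_{m(k)}e^{-\theta\lambda^+_{m(k)}t}$;
- (b) $t-1>t_k$ and $a_{t-1}=k$;
- (c) $p_k(t)>U_k(t)$.

If $\sigma=\infty$, then $p_k(t)\le U_k(t)\to0$ for every $k\ge2$, so $p_1(t)\to1$. We fix $k$ and bound the probability of each cause of stopping.

*Cause (a).* For $t<\sigma\wedge\lfloor t_k\rfloor$,

$$p_{m(k)}(t)\ge\tfrac12\zeta e^{-\theta\lambda_k^-t_k/3}=\tfrac12\zeta\theta^{2/3}.$$

Lemma 3 therefore applies to the action $m(k)$ and this stopping time, with

$$\beta=6\theta^{4/3}t_k/\zeta=O\big(\theta^{1/3}\log(1/\theta)\big).$$

If (a) holds at $\sigma$, the bound $f_{m(k)}\ge-\lambda^+_{m(k)}p_{m(k)}$ implies $R_{m(k)}(\sigma)<-\log2$. The probability of this tends to zero, uniformly in $z$.

*Cause (b).* Before $\sigma$, action $k$ is chosen in period $t$ with conditional probability at most $U_k(t)$. The probability of this cause is thus at most

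$$\sum_{t>t_k}U_k(t)\le\frac{\theta^2}{1-e^{-\theta\lambda_k^-}}\le\frac{2\theta}{\lambda_k^-}.$$

*Cause (c).* Let $Z_t=0$ if (b) holds for $k$ at time $t$, and $Z_t=e^{\theta\lambda_k^-t}p_k(t)$ otherwise. Suppose that $t<\sigma$.

If $t\le t_k$, the failure of (a) and (c) gives $p_k(t)\le U_k(t)\le p_{m(k)}(t)$. By (7),

$$E_tp_k(t+1)\le(1-\theta\lambda_k^-)p_k(t)+\theta\sum_{j\in\operatorname{ch}(k)}\lambda_jU_j(t).$$

If $t>t_k$, then (6) gives

$$E_t\big[p_k(t+1)\mathbf 1\{a_t\ne k\}\big]\le(1-\theta/2)p_k(t)\le(1-\theta\lambda_k^-)p_k(t).$$

In both cases $E_tZ_{t+1}\le Z_t+\Delta_t$, where

$$\Delta_t=\theta e^{\theta\lambda_k^-(t+1)}\sum_{j\in\operatorname{ch}(k)}\lambda_jU_j(t).$$

For a child $j$ of $k$, we have $U_j(t)=\frac12z_ke^{-\theta\lambda_j^-t}$ and $\lambda_j-\lambda_k\ge\frac34\lambda_j$. Using $1-e^{-y}\ge y/2$ on $[0,1]$ and $e^{1/4}<3/2$, we get

$$\sum_{t\ge0}\Delta_t=\frac{z_k}2\,e^{\theta\lambda_k^-}\sum_{j\in\operatorname{ch}(k)}\frac{\theta\lambda_j}{1-e^{-\theta(\lambda_j-\lambda_k)}}\le2(n-1)z_k.$$

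Since $Z_0=z_k$, it follows that $EZ_{t\wedge\sigma}\le2nz_k$ for all $t$. If (c) holds for $k$ at $\sigma$ and (b) does not, then $Z_\sigma>z_{m(k)}/2$. By Fatou's lemma and Markov's inequality, this has probability at most $4nz_k/z_{m(k)}\le4n\varepsilon$.

Summing over $k$ gives $\Pr^\theta\{\sigma<\infty\}\le4n^2\varepsilon+o(1)$. ■

## References

1. Cassel, A., S. Mannor and A. Zeevi (2018): "A general framework for bandit problems beyond cumulative objectives," arXiv:1806.01380.
2. Chang, J. Q. L. and V. Y. F. Tan (2021): "A unifying theory of Thompson sampling for continuous risk-averse bandits," arXiv:2108.11345.
3. Cross, J. G. (1973): "A stochastic learning model of economic behavior," *Quarterly Journal of Economics*, 87, 239-266.
4. Dembo, A. and Y. Peres (1994): "A topological criterion for hypothesis testing," *Annals of Statistics*, 22, 106-117.
5. Hofbauer, J. and W. H. Sandholm (2011): "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, 6, 341-377.
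6. Kertz, R. P. and U. Rösler (2000): "Complete lattices of probability measures with applications to martingale theory," in *Game Theory, Optimal Stopping, Probability and Statistics*, IMS Lecture Notes–Monograph Series.
7. Lai, T. L. and H. Robbins (1985): "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 6, 4-22.
8. Lakshmivarahan, S. and M. A. L. Thathachar (1976): "Bounds on the convergence probabilities of learning automata," *IEEE Transactions on Systems, Man and Cybernetics*, SMC-6, 756-763.
9. Lamberton, D., G. Pagès and P. Tarrès (2004): "When can the two-armed bandit algorithm be trusted?" *Annals of Applied Probability*, 14, 1424-1454.
10. Laslier, B. and J.-F. Laslier (2017): "Reinforcement learning from comparisons: Three alternatives are enough, two are not," *Annals of Applied Probability*, 27, 2907-2925.
11. Mertikopoulos, P. and Y. Viossat (2022): "Survival of dominated strategies under imitation dynamics," arXiv:2209.08416.
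12. Metropolis, N., A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller (1953): "Equation of state calculations by fast computing machines," *Journal of Chemical Physics*, 21, 1087-1092.
13. Narendra, K. S. and M. A. L. Thathachar (1989): *Learning Automata: An Introduction*, Prentice-Hall.
14. Norman, M. F. (1968): "On the linear model with two absorbing barriers," *Journal of Mathematical Psychology*, 5, 225-241.
15. Oyarzun, C. and J. Ruf (2014): "Convergence in models with bounded expected relative hazard rates," *Journal of Economic Theory*, 154, 229-244.
16. Oyarzun, C. and R. Sarin (2013): "Learning and risk aversion," *Journal of Economic Theory*, 148, 196-225.
17. Rothschild, M. and J. E. Stiglitz (1970): "Increasing risk: I. A definition," *Journal of Economic Theory*, 2, 225-243.
18. Smith, J. H. (1973): "Aggregation of preferences with variable electorate," *Econometrica*, 41, 1027-1041.
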